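\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}}

\title{\LARGE \bf A Short Proof of Generic Consistency for Convergent Block Coordinate Descent in Continuous-time System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block coordinate descent fits multi-input single-output (MISO) and additive single-input single-output (SISO) continuous-time models one submodel at a time. A theorem of Gonz\'alez et al.\ states that, if the iterations converge to a stable and coprime model, then the estimator is consistent generically with respect to the system and model denominators. This paper gives a short, self-contained proof for stationary and ergodic data. The key step is to differentiate a chain of first-order filters with respect to its pole. No discrete-time equivalent, spectral integral or condition on the sampling frequency is needed. Each input must be persistently exciting of order equal to the number of parameters that it drives. The original hypothesis implies this, except when a biproper subsystem raises that number above twice the number of poles. In that case we show that the original hypothesis is insufficient.
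\end{abstract}

\section{Introduction}
Continuous-time system identification estimates differential equation models from sampled data. When the model is a sum of transfer functions with different denominators, it is natural to update the terms in turn. This was done for MISO models in \cite{garnier} and for additive SISO models in \cite{parsimonious}, in both cases with the simplified refined instrumental variable (SRIVC) iterations of \cite{young80}.

Gonz\'alez, Classens, Rojas, Welsh and Oomen \cite{source} analyzed the two setups together, for Gauss-Newton (GN) as well as SRIVC iterations. Their main result \cite[Theorem 4.4]{source} is that the true parameters are generically the only converging point for large sample size. They reduce it to the generic non-singularity of a correlation matrix of filtered inputs, which they take from \cite[Lemma 3]{additive}. For one transfer function, this non-singularity was proved by Pan, Gonz\'alez, Welsh and Rojas \cite{pan}. That proof replaces the filters by their hold equivalents, writes the correlations as spectral integrals, and establishes positive definiteness at the true parameters under a condition that excludes aliasing. Analyticity then gives genericity, following S\"oderstr\"om and Stoica \cite{ss}. The text of \cite{additive} was not available to us, so our comparisons of method refer to \cite{source} and \cite{pan}.

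Analyticity requires only one non-singular matrix, which need not be the one at the true parameters. We look for it among models whose $i$th denominator is a power of $p+\lambda_i$. The filters then form the chains $(p+\lambda_i)^{-r}$, known from Poisson moment functionals \cite{saha}, in which each filter is a multiple of the derivative of the previous one with respect to $\lambda_i$. A linear dependence for all $\lambda_i$ would confine the whole past of the input to a space of too small a dimension. This mechanism is borrowed from the classical Wronskian test for linear dependence \cite{bocher,bostan}. The contributions are the following.
\begin{enumerate}[label=C\arabic*]
\item We prove generic non-singularity by one time-domain argument that covers both setups, zero- and first-order holds, and every sampling period.
\item We deduce the consistency theorem for ergodic data and stable, coprime converging points. The required order of excitation is the number of parameters driven by each input. Discrete-time conditions of this kind are studied in \cite{gevers}.
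\item We show that the excitation order in \cite{source} is insufficient in the only case where it is lower than ours, and that genericity cannot be taken with respect to the true system alone.
\end{enumerate}
The reduction to a correlation matrix and the use of analyticity are due to \cite{source,pan,ss}. We prove these steps too, so that no lemma of those works is assumed.

Sections \ref{sec:setup} and \ref{sec:bcd} describe the setups and the algorithm. Section \ref{sec:analysis} contains the proof, Section \ref{sec:examples} gives the examples behind C3, and Section \ref{sec:conclusions} concludes.

\textit{Notation}: We write $p$ for time differentiation and $H(p)u(t)$ for the output of the filter $H$ at time $t$. Linear independence, orthogonality and derivatives of random variables refer to the inner product $\E\{\xi\zeta\}$. A null set has Lebesgue measure zero.

\section{System and model setups}
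\label{sec:setup}
The output is measured at the instants $t_k=kh$, $k=1,\dots,N$, according to
\begin{equation}
y(t_k)=\sum_{i=1}^K\frac{B_i^*(p)}{A_i^*(p)}u_i(t_k)+v(t_k),
\end{equation}
where $v$ has zero mean and finite variance. The $i$th submodel is $G_i=B_i/A_i$, with $m_i\le n_i$ and
\[
A_i(p)=1+\sum_{r=1}^{n_i}a_{i,r}p^r,\qquad B_i(p)=\sum_{r=0}^{m_i}b_{i,r}p^r .
\]
Its $d_i=n_i+m_i+1$ coefficients form the vector $\bt_i$, and $\bb$ stacks $\bt_1,\dots,\bt_K$. The system has the same structure, with parameter vector $\bb^*$. Put $n=\sum_in_i$ and $d=\sum_id_i$. As in \cite{source}, there are two setups:
\begin{enumerate}
\item MISO: the inputs are uncorrelated, in the sense that $\E\{u_i(t)u_j(t')\}=0$ for $i\neq j$.
\item Additive SISO: all inputs equal one signal $u$, and $m_i=n_i$ for at most one $i$.
\end{enumerate}

Let $\mathcal{D}\subset\mathbb{R}^n$ be the set of tuples $\bA=(A_1,\dots,A_K)$ in which each $A_i$ has degree $n_i$ and all its roots in the open left half-plane. This set is open. It is also connected, since every root can be moved along a segment to $-1$. We call $\bb$ \emph{stable} if $\bA\in\mathcal{D}$, and \emph{admissible} if, in addition, each pair $A_i,B_i$ is coprime.

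The impulse response of a stable proper filter $H$ is a finite signed measure $\mu_H$ on $[0,\infty)$, so that $H(p)u(t)=\int u(t-\tau)\,\mu_H(\mathrm{d}\tau)$. Its total variation $\|H\|$ is a submultiplicative norm. If $Q$ is stable, $\deg P,\deg\Delta\le\deg Q$, and $\Delta$ has small coefficients, then
\begin{equation}
\label{series}
\frac{P}{Q+\Delta}=\frac{P}{Q}\sum_{j\ge0}\Big(-\frac{\Delta}{Q}\Big)^{j}
\end{equation}
converges absolutely in this norm. Thus $P/Q$ is an analytic function of its coefficients.

Expectations refer to the stationary regime. In sample averages the filters start at rest, that is, the inputs are set to zero before $t_1$. A nonzero initial state of the system only adds a decaying transient to $v$, which changes none of the limits below.

\section{The block coordinate descent method}
\label{sec:bcd}
Define the residual and the cost by
\begin{align*}
e(t_k,\bb)&=y(t_k)-\textstyle\sum_{i}G_i(p)u_i(t_k),\\
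V_N(\bb)&=\textstyle\frac1N\sum_{k=1}^Ne(t_k,\bb)^2 ,
\end{align*}
and let $V(\bb)=\E\{e(0,\bb)^2\}$. Descent iteration $l$ visits $i=1,\dots,K$ in turn. With the other blocks held at their latest values, $\bt_i^{l+1}$ is the limit in $s$ of
\begin{equation}
\label{inner}
\mathbf{M}_s(\bt_{i,s+1}-\bt_{i,s})=\frac1N\sum_{k=1}^N\hat{\bm\varphi}\,e=-\frac12\frac{\partial V_N}{\partial\bt_i}.
\end{equation}
Here $\hat{\bm\varphi}=(\partial G_i/\partial\bt_i)u_i(t_k)$, and all signals are evaluated at $\bt_{i,s}$. The matrix $\mathbf{M}_s$ is the sample average of $\hat{\bm\varphi}\hat{\bm\varphi}^\top$ for GN and of $\hat{\bm\varphi}\bm\varphi^\top$ for SRIVC, where
\[
\bm\varphi=\frac{1}{A_i(p)}\big[-p\tilde y_i,\dots,-p^{n_i}\tilde y_i,\ u_i,\dots,p^{m_i}u_i\big]^\top
\]
and $\tilde y_i$ interpolates the samples of $y-\sum_{j\ne i}G_ju_j$. These are the iterations of \cite{source} in incremental form (cf.\ \cite{young15}), because $\hat{\bm\varphi}^\top\bt_i=(B_i/A_i^2)u_i$ and $(1/A_i)\tilde y_i-\bm\varphi^\top\bt_i=e$.

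As in \cite{source}, convergence of the iterations is a hypothesis. Suppose that, for all large $N$, the iterations \eqref{inner} converge at every step and $\bb^l\to\bb_N$ as $l\to\infty$. A \emph{converging point} is any accumulation point $\bar\bb$ of $\bb_N$ as $N\to\infty$. Its denominators are denoted by $\bar\bA$.

\section{Statistical analysis}
\label{sec:analysis}
A stationary sequence is persistently exciting of order $c$ if $c$ consecutive samples are linearly independent. We work under the following assumptions.

\begin{assumption}[Excitation]
\label{a:pe}
In the MISO setup, $u_i(t_k)$ is persistently exciting of order $d_i$. In the additive SISO setup, $u(t_k)$ is persistently exciting of order $d$.
\end{assumption}

\begin{assumption}[Stationarity and ergodicity]
\label{a:stat}
The inputs are measurable, bounded and right-continuous in mean square, and each is independent of $v$. All signals are jointly stationary under shifts by $h$. With probability one, the sample correlations among the sequences $v(t_k)$ and $u_i(t_k-\tau)$, $\tau\ge0$, converge to their expectations and are bounded uniformly in $N$ and in the lags.
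\end{assumption}

\begin{assumption}[Admissibility]
\label{a:adm}
The system $\bb^*$ and the converging point $\bar\bb$ are admissible.
\end{assumption}

\begin{remark}
The excitation orders in \cite{source} are $2n_i$ and $2n$. They imply Assumption \ref{a:pe} unless $d_i=2n_i+1$ in the MISO setup or $d=2n+1$ in the additive one; Example \ref{ex:pe} treats this exception.

Under a zero- or first-order hold, $u_i(t_k-\tau)$ is a convex combination of two consecutive samples, with weights that do not depend on $k$. Assumption \ref{a:stat} then reduces to stationarity, independence, and convergence of the sample covariances. The last property is also used in \cite{source}, with reference to \cite{ergodic}.

Stability and coprimeness are stated in \cite{source} for the iterates and applied at their limit; Assumption \ref{a:adm} makes this explicit. Model denominators of degree below $n_i$ form a null set, so their exclusion does not affect a generic statement.
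\end{remark}

Besides elementary analysis, the proof uses two classical facts.
\begin{enumerate}[label=F\arabic*]
\item \label{f:laplace} A measurable, polynomially bounded function on $(0,\infty)$ whose Laplace transform vanishes on an open interval of positive numbers is zero almost everywhere \cite[Ch.~II]{widder}.
\item \label{f:zero} A real analytic function on a connected open subset of a Euclidean space either vanishes identically or has a null zero set \cite{mityagin}.
\end{enumerate}

\subsection{Converging points of the iterations}

\begin{lemma}
\label{lem:stationary}
Under Assumptions \ref{a:stat} and \ref{a:adm}, $\nabla V(\bar\bb)=\mathbf{0}$ with probability one.
\end{lemma}
\begin{proof}
Pass to a subsequence with $\bb_N\to\bar\bb$. Stability is an open condition, so $\bb_N$ is stable for large $N$, and then so are the descent iterates for large $l$. For such $l$, the matrices $\mathbf{M}_s$ stay bounded as $s\to\infty$, and \eqref{inner} gives $\partial V_N/\partial\bt_i=\mathbf{0}$ right after the $i$th update. Letting $l\to\infty$ yields $\nabla V_N(\bb_N)=\mathbf{0}$.

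Let $R_N(\tau,\sigma)$ be the sample correlation of $u_i(t_k-\tau)$ and $u_j(t_k-\sigma)$. For stable proper filters $H$ and $F$, the sample correlation of $Hu_i$ and $Fu_j$ is
\[
\iint R_N(\tau,\sigma)\,\mu_H(\mathrm{d}\tau)\,\mu_F(\mathrm{d}\sigma).
\]
It converges to the stationary correlation by bounded convergence. It is also bounded by $C\|H\|\|F\|$, with $C$ independent of $N$, so the convergence is uniform on compact sets of filters. The same holds for correlations with $v$. Both $V_N$ and $\nabla V_N$ are sums of such terms, with filters that depend continuously on $\bb$ by \eqref{series}. Hence they tend to $V$ and $\nabla V$ locally uniformly on the stable set, and the claim follows.
\end{proof}

\subsection{The bias equation}
For $\bA^*,\bA\in\mathcal{D}$, let $\mathbf{z}(\bA^*,\bA)$ be the vector of the $d$ random variables
\[
\frac{p^r}{A_i^*(p)A_i(p)}u_i(0),\qquad 1\le i\le K,\quad 0\le r<d_i .
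\]
Up to the order of its rows and columns, the correlation matrix of \cite{source} is
\begin{equation}
\bm\Phi(\bA^*,\bA)=\E\{\mathbf{z}(\bA,\bA)\,\mathbf{z}(\bA^*,\bA)^\top\}.
\end{equation}

\begin{lemma}
\label{lem:bias}
Let Assumption \ref{a:stat} hold, and let $\bb^*$ and $\bb$ be admissible. There is an invertible matrix $\mathbf{S}$ such that
\begin{equation}
\label{bias}
\nabla V(\bb)=2\,\mathbf{S}^\top\bm\Phi(\bA^*,\bA)\,\mathbf{S}\,(\bb-\bb^*).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathbf{S}$ be the $d\times d$ block Sylvester matrix that maps an increment $\delta\bb$ to the coefficients of the polynomials $A_i\,\delta B_i-B_i\,\delta A_i$. If these vanish, coprimeness makes $\delta A_i$ a constant multiple of $A_i$. Since $\delta A_i(0)=0$, we get $\delta A_i=0$ and then $\delta B_i=0$. Thus $\mathbf{S}$ is invertible.

By the quotient rule, $\nabla e(0,\bb)=-\mathbf{S}^\top\mathbf{z}(\bA,\bA)$. The identity
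\[
A_iB_i^*-B_iA_i^*=A_i(B_i^*-B_i)-B_i(A_i^*-A_i)
\]
gives $e(0,\bb)=v(0)-\mathbf{z}(\bA^*,\bA)^\top\mathbf{S}(\bb-\bb^*)$. Substitute both expressions in $\nabla V=2\E\{e\nabla e\}$, and use that $v$ is orthogonal to the inputs.
\end{proof}

The $i$th block row of \eqref{bias}, set to zero, is the bias condition for one descent step in \cite[Theorem 4.2]{source}.

\subsection{Excitation of a chain of first-order filters}
This subsection contains the main step. For $\lambda>0$, let $x_{i,r}(\lambda)=(p+\lambda)^{-r}u_i(0)$. Then $x_{i,0}=u_i(0)$ and
\begin{align}
\label{laplace}
x_{i,r}(\lambda)&=\int_0^\infty\frac{\tau^{r-1}e^{-\lambda\tau}}{(r-1)!}\,u_i(-\tau)\,\mathrm{d}\tau, && r\ge1,\\
\label{derivative}
x_{i,r}'(\lambda)&=-r\,x_{i,r+1}(\lambda), && r\ge0.
\end{align}

\begin{lemma}
\label{lem:chain}
Under Assumptions \ref{a:pe} and \ref{a:stat}, there exist $\lambda_1,\dots,\lambda_K>0$ for which the $d$ random variables
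\begin{equation}
\label{list}
x_{i,r}(\lambda_i),\qquad 1\le i\le K,\quad n_i-m_i\le r\le 2n_i,
\end{equation}
are linearly independent.
\end{lemma}
\begin{proof}
List the variables by increasing $r$, breaking ties by $i$. Let $\mathbf{w}$ be the longest initial segment of the list that is linearly independent for some choice of $\lambda_1,\dots,\lambda_K$. Fix such a choice, and let $T$ be the span of $\mathbf{w}$ there. Suppose that $\mathbf{w}$ is not the whole list, and let $x_{i,r}$ come next. The variables with index $r=0$ are nonzero, and either they are orthogonal or there is at most one of them. Therefore $r\ge1$.

Let $\lambda_i$ alone vary, in an open interval $I$ around its chosen value on which $\mathbf{w}$ stays linearly independent. By maximality, $x_{i,r}$ lies in the span of $\mathbf{w}$ throughout $I$. By \eqref{derivative}, the derivative of each entry of $\mathbf{w}$ is zero, a multiple of another entry, or a multiple of $x_{i,r}$. Hence
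\[
\mathbf{w}'=\mathbf{C}\mathbf{w}\quad\text{on }I,
\]
where $\mathbf{C}=\E\{\mathbf{w}'\mathbf{w}^\top\}\E\{\mathbf{w}\mathbf{w}^\top\}^{-1}$ is continuous.

Take any $\xi$ orthogonal to $T$. The vector $\E\{\xi\mathbf{w}\}$ solves the same linear differential equation and vanishes at one point, so it vanishes on $I$. Consequently $\E\{\xi x_{i,r}\}=0$ on $I$. By \eqref{laplace} and \ref{f:laplace}, $\E\{\xi u_i(t)\}=0$ for almost all $t<0$, and by right-continuity for all $t<0$. Since $T$ is finite-dimensional and $\xi$ was arbitrary,
\[
u_i(t)\in T\quad\text{for all }t<0 .
\]

In the additive SISO setup, this contradicts Assumption \ref{a:pe} because $\dim T<d$. In the MISO setup, $T$ is the orthogonal sum of the parts generated by the individual inputs. The past of $u_i$ therefore lies in the $i$th part, whose dimension is less than $d_i$. This again contradicts Assumption \ref{a:pe}.
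\end{proof}

\subsection{Generic consistency}

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{a:pe} and \ref{a:stat} hold in either setup, with any sampling period. There is a relatively closed null set $\mathcal{Z}\subset\mathcal{D}\times\mathcal{D}$, determined by the degrees and the input correlations, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item With probability one, every converging point of the method, with GN or SRIVC iterations, that satisfies Assumption \ref{a:adm} and $(\bA^*,\bar\bA)\notin\mathcal{Z}$ equals $\bb^*$.
\item For all $\bA^*$ outside a relatively closed null subset of $\mathcal{D}$, the set $\{\bA:(\bA^*,\bA)\in\mathcal{Z}\}$ is null and is disjoint from a neighborhood of $\bA^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal{Z}$ be the zero set of $\det\bm\Phi$. Statement (i) follows from Lemmas \ref{lem:stationary} and \ref{lem:bias}.

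Each entry of $\bm\Phi$ is a bounded bilinear function of two filters, so $\det\bm\Phi$ is analytic by \eqref{series}. Take $A_i^\circ=(1+p/\lambda_i)^{n_i}$, with $\lambda_i$ from Lemma \ref{lem:chain}. Expanding the numerators in powers of $p+\lambda_i$ shows that $\mathbf{z}(\bA^\circ,\bA^\circ)$ is an invertible linear transformation of \eqref{list}. Its Gram matrix $\bm\Phi(\bA^\circ,\bA^\circ)$ is thus positive definite, and $\mathcal{Z}$ is null by \ref{f:zero}.

By \ref{f:zero} on the diagonal, $\det\bm\Phi(\bA^*,\bA^*)\ne0$ outside a relatively closed null subset of $\mathcal{D}$. For such $\bA^*$, continuity and \ref{f:zero}, applied to $\det\bm\Phi(\bA^*,\cdot)$, give (ii).
\end{proof}

\begin{remark}
Statement (i) is the conclusion of \cite[Theorem 4.4]{source}, with the same exceptional set $\{\det\bm\Phi=0\}$ as in \cite[Lemma 4.3]{source}. Statement (ii) adds that, for almost every system, the models near the true one are not exceptional. The proof does not decide whether a prescribed system is exceptional. The argument in \cite{pan} does establish positive definiteness at the true parameters under a sampling condition, but the generic statement does not need this.
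\end{remark}

\section{Examples}
\label{sec:examples}
The two examples below are not used in the proof. They explain the form of the statement.

\subsection{Insufficient excitation in the biproper case}

\begin{example}
\label{ex:pe}
Consider the additive SISO setup with $d=2n+1$, so that one subsystem has $m_i=n_i$ and the others have $m_i=n_i-1$. Let $u$ be the zero-order hold of a sum of $n$ sinusoids with distinct frequencies $\omega_j\in(0,\pi/h)$ and independent uniform phases. It is persistently exciting of order $2n$, and its values span a space of dimension $2n$.

Take any pair $(\bA^*,\bA)\in\mathcal{D}\times\mathcal{D}$ whose $2n$ roots $\rho$ are real and distinct. These pairs form a nonempty open set and satisfy the sampling condition of \cite{source}. By counting dimensions, some nonzero filter
\[
H(p)=c+\sum_\rho\frac{c_\rho}{p-\rho}
\]
satisfies $H(p)u(t_k)=0$ for $k=0$, and hence for all $k$. The hold equivalent of $1/(p-\rho)$ is a nonzero multiple of $1/(z-e^{\rho h})$. If one of the $2n+1$ coefficients of $H$ were zero, the hold equivalent of $H$ would have a nonzero numerator of degree below $2n$ that vanishes at the $2n$ points $e^{\pm\mathrm{i}\omega_jh}$. So all the coefficients are nonzero.

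Let $G_i^*$ collect the terms of $H$ at the roots of $A_i^*$, let $-G_i$ collect those at the roots of $A_i$, and add $c$ to the $G_i^*$ with $m_i=n_i$. This gives two different admissible systems with the same stationary sampled output. The wrong one is a global minimizer of $V$, and no estimator can separate them from stationary data. Order $2n$ is therefore insufficient on a set of pairs of positive measure. The case $K=1$ gives the same conclusion for a biproper subsystem in the MISO setup. \hfill$\triangle$
\end{example}

\subsection{The meaning of genericity}
Output error costs are known to have local minima \cite{eckhard}. The next example shows that, for arbitrary initialization, the exceptional set must involve the model as well as the system.

\begin{example}
Let $u$ be the zero-order hold of Gaussian white noise, and let $\bb^{\mathrm a}$ and $\bb^{\mathrm b}$ describe the two sides of
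\[
\frac1{p+3}+\frac{1}{(p+1)(p+2)}=\frac1{p+1}-\frac{1}{(p+2)(p+3)} ,
\]
with $(n_1,m_1)=(1,0)$ and $(n_2,m_2)=(2,0)$. The step response of a nonzero stable filter with real poles has finitely many zeros, so the sampled response of that filter to $u$ has positive variance. For $\bb^*=\bb^{\mathrm a}$, the cost $V$ is therefore strictly larger on the boundary of a small ball around $\bb^{\mathrm b}$ than at its center. For the same reason, the limiting GN matrices are positive definite on this ball.

The strict inequality persists for all $\bb^*$ near $\bb^{\mathrm a}$, and it passes to $V_N$ for large $N$ by uniform convergence. Thus $V_N$ has a stationary point inside the ball, and the GN version of the method does not move when started there. Every model in the ball has opposite residues at its poles near $-2$ and $-3$, while almost no system near $\bb^{\mathrm a}$ does. For a set of systems of positive measure, there is hence an admissible converging point with the wrong transfer function. \hfill$\triangle$
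\end{example}

\section{Conclusions}
\label{sec:conclusions}
For ergodic data and admissible converging points, the generic consistency of block coordinate descent rests on finding one non-singular Gram matrix. Chains of first-order filters provide it by a short differentiation argument that serves both the MISO and additive SISO setups. The argument needs no condition on the sampling frequency, and it requires an excitation order equal to the number of parameters driven by each input.

\end{document}
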